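# Gossip with Short Contact Lists: Two Contacts Keep a Constant Fraction of the Optimal Rate, and the Worst-Case Loss with k Is Asymptotic to √(2/k)

Claude

*Autonomous unpublished manuscript*

**Abstract—** In the asynchronous gossip model of Boyd, Ghosh, Prabhakar and Shah, the fastest averaging algorithm solves a semidefinite program (SDP), and may require a node to call linearly many different neighbors. We ask how much speed survives when each node keeps a fixed list of $k$ neighbors and calls a uniformly random entry. Speed is measured by the spectral gap that governs the averaging time.

On every connected $n$-node graph, suitable lists of length two retain at least $1/19$ of the optimal rate, whereas a single contact may retain only $O(1/n)$. Lists of length $k$ retain at least $1-2/\sqrt k$. As $k\to\infty$, the best fraction that can be guaranteed on all graphs is $1-(1+o(1))\sqrt{2/k}$, even if unequal calling probabilities are allowed. Large complete graphs are asymptotically the worst case. The positive results are existence theorems; no efficient construction is claimed.

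## I. INTRODUCTION

Gossip algorithms are meant for nodes with little memory and little knowledge of the network. Boyd, Ghosh, Prabhakar and Shah [BGPS05] showed how to optimize their calling probabilities by an SDP. The optimum, however, can be expensive to store. On the complete graph it uses every edge, so some node needs at least $(n-1)/2$ addresses.

It is natural to ask how many addresses a node really needs. Sampling $k$ of them from the optimal probabilities does not work. On a cycle, each edge is then missed with probability $4^{-k}$, and a long cycle falls apart. We show that coordinated choices do work, on every network.

### A. Problem Formulation and Definitions

Let $G=(V,E)$ be connected, with $n\ge3$ nodes. For $e=\{i,j\}$, put $v_e=\pm(\mathbf e_i-\mathbf e_j)$. Nonnegative edge weights $y$ have Laplacian $L_y=\sum_e y_ev_ev_e^T$. Multigraphs correspond to integer weights and use only edges of $G$. Laplacians are inverted on $\mathbf 1^\perp$.

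- **Algorithm $\mathcal A(P)$:** Each node has a rate 1 Poisson clock. When $i$ ticks, it calls a neighbor $j$ with probability $P_{ij}$, and the two average their values. It idles with probability $P_{ii}$. We call the stochastic matrix $P$ a *gossip matrix*. It need not be symmetric or irreducible, and incoming calls are not limited.

- **Quantity of interest:** The mean update matrix is
$$W=I-\frac{L_P}{2n},\qquad L_P=\sum_{i,j}P_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^T.$$
The *rate* $\gamma(P)$ is the least eigenvalue of $L_P$ on $\mathbf 1^\perp$. For small $\epsilon$, the $\epsilon$-averaging time is of order $n\log\epsilon^{-1}/\gamma(P)$ ticks [BGPS05, Theorem 3]. The SDP computes $\gamma^*(G)=\max_P\gamma(P)$.

- **Contact lists:** In a *$k$-list matrix* $Q$, each node calls a uniform entry of a fixed list of $k$ neighbors, with repetitions allowed.

*Definition 1:* Let $\alpha_k$ be the largest number such that, for every $G$ and every gossip matrix $P$ on $G$, some $k$-list matrix $Q$ on $G$ satisfies $L_Q\succeq\alpha_kL_P$.

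Taking $P$ optimal gives $\gamma(Q)\ge\alpha_k\gamma^*(G)$.

### B. Previous Results

Batson, Spielman and Srivastava [BSS12] approximate any Laplacian within factors $(1\pm1/\sqrt k)^2$ using $kn$ reweighted edges. This is twice the number of edges a Ramanujan graph needs to approximate the complete graph equally well. The lower factor is also attainable with equal weights [LWZ24]. These results constrain only the total number of edges.

The closest work is that of Chu, Cohen, Pachocki and Peng [CCPP18], who obtain $(1\pm\epsilon)$-sparsifiers that are unions of $O(\epsilon^{-2})$ weighted forests. Such weights need not be realizable by gossip, where an edge has weight at most 2. For example, two adjacent hubs with $n-2$ common neighbors are approximated within a constant factor by a tree whose hub-to-hub edge has weight $n$. Our problem limits both the contacts and the calling rate of every node.

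Connectivity properties of random lists are studied in [HKT+19], and lower bounds for two-sided weighted sparsification in [ST18].

### C. Our Results

**Theorem 1:** For every $k\ge2$, $\ \alpha_k\ge\max\{1/19,\ 1-2/\sqrt k\}$.

**Theorem 2:** As $k\to\infty$, $\ \alpha_k\ge1-(1+o(1))\sqrt{2/k}$.

**Theorem 3:** Let $Q$ be a gossip matrix in which each node calls at most $k$ different neighbors, with arbitrary probabilities.

(a) If $k=1$ and $G$ has maximum degree 3, then $\gamma(Q)\le12/(n-1)$.

(b) For fixed $k$ and $n\to\infty$,
$$\gamma(Q)\le\frac{2+o(1)}{1+2/\sqrt{2k+3}}.$$

Cubic expanders have $\gamma^*$ bounded away from zero, and the complete graph has $\gamma^*=2n/(n-1)$. The following is therefore immediate.

**Corollary 1:** We have $\alpha_1=0$, $\alpha_2\ge1/19$, and
$$\lim_{k\to\infty}\sqrt k\,(1-\alpha_k)=\sqrt2 .$$
The same limit holds if only the rates $\gamma$ are compared, or if unequal probabilities are allowed.

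Sections II–IV prove the three theorems, and Section V gives applications.

## II. PROOF OF THEOREM 1

Part of each list holds a backbone in which every edge of $G$ has small effective resistance. The rest is selected from $P$. If a multigraph $H$ has an orientation with out-degrees at most $k$, padding its lists gives a $k$-list matrix with $kL_Q\succeq L_H$.

### A. The Backbone

Weights have *density at most $t$* if every $S\subseteq V$ spans total weight at most $t|S|$. We use a standard consequence of the max-flow min-cut theorem (see [Hak65]).

**Lemma 1:** If $y$ has density at most $t$, each edge weight can be divided between its ends so that every node receives at most $t$. In particular, $L_y=tL_P$ for a gossip matrix $P$. If $t$ and the weights are integers, the shares can be integers.

The next lemma uses determinant maximization, as in the construction of volumetric spanners [BMV23].

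**Lemma 2:** For every $\rho>0$ there is a connected spanning multigraph $F$ of density at most $1+1/\rho$ such that $R_e:=v_e^TL_F^{-1}v_e\le\rho$ for all $e\in E$.

*Proof:* Let $\tau(F)$ count spanning trees, and choose $F$ to maximize $\tau(F)(1+\rho)^{-|F|}$. The maximum exists because $\tau(F)\le|F|^{n-1}$, and it is positive.

By the matrix-tree theorem, adding or deleting a copy of $e$ multiplies $\tau$ by $1\pm R_e$. Hence $R_e\le\rho$ for all $e$, and $R_e\ge\rho/(1+\rho)$ for $e\in F$. For the edges $F(S)$ inside $S$,
$$\frac{\rho}{1+\rho}|F(S)|\le\operatorname{tr}(L_F^{-1}L_{F(S)})\le\operatorname{rank}L_{F(S)}\le|S|.\qquad\blacksquare$$

### B. Selecting Contacts

Let $\delta(\rho)$ be the smaller root of $\rho\delta^2-(1+2\rho)\delta+1$. Evaluating this quadratic at $1-\rho$, $1$ and $1/\rho$ shows that $1-\rho<\delta(\rho)<\min\{1,1/\rho\}$.

**Lemma 3:** Let $B\succ0$, and let $\xi_1,\dots,\xi_m$ be independent, finitely supported random vectors. Suppose that $A_i=\mathbb E\xi_i\xi_i^T$ satisfies $\operatorname{tr}(B^{-1}A_i)\le\rho$ for all $i$. Then some outcome has
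$$B+\sum_i\xi_i\xi_i^T\succeq\delta(\rho)\sum_iA_i .$$

*Proof:* We run the barrier argument of Marcus, Spielman and Srivastava at the bottom of the spectrum. A point $z$ is *above the roots* of $p$ if $p>0$ on $z+\mathbb R_+^m$. Write $\Phi_p^i=\partial_ip/p$. We use three facts from [MSS15], [MSS22].

1. The polynomial $\det(B+\sum z_iA_i)$ is real stable. The operators $1+\partial_j$ preserve real stability, and nonzero one-variable restrictions of real stable polynomials are real-rooted.
2. Above the roots of a real stable $p$, each $\Phi^i_p$ is nonincreasing and convex in each coordinate.
3. For symmetric $M$,
$$\mathbb E\det\Big(sI+M+\sum\xi_i\xi_i^T\Big)=\prod_i(1+\partial_i)\det\Big(sI+M+\sum z_iA_i\Big)\Big|_{z=0}.$$
This polynomial in $s$ is real-rooted. For some outcome, the largest root of the determinant is at most that of the expectation. (After a shift of $s$, the matrix $M$ is a sum of deterministic rank-one terms.)

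Put $\delta=\delta(\rho)$. Suppose $z$ is above the roots of a real stable $p$ and $\Phi_p^j(z)\le\rho$. Let $z'=z-\delta\mathbf e_j$.

For any $z''\ge z$, the roots $-u_l$ of $s\mapsto p(z''+s\mathbf e_j)$ are negative and satisfy $\sum1/u_l\le\rho$. Thus $u_l\ge1/\rho>\delta$. It follows that $z'$ is above the roots of both $p$ and $\tilde p=(1+\partial_j)p$, and that
$$1+\Phi^j_p(z')\le1+\frac{\rho}{1-\delta\rho}=\frac1\delta .$$
By fact 2,
$$\Phi^i_{\tilde p}(z')=\Phi^i_p(z')+\frac{\partial_j\Phi^i_p(z')}{1+\Phi^j_p(z')}\le\Phi^i_p(z')+\delta\,\partial_j\Phi^i_p(z')\le\Phi^i_p(z).$$

Fix $s\ge0$. Start from $p=\det(sI+B+\sum z_iA_i)$ at $z=0$, and apply this step for $j=1,\dots,m$. We find that the polynomial in fact 3, with $M=B-\delta\sum A_i$, is positive at every $s\ge0$. Some outcome therefore has $M+\sum\xi_i\xi_i^T\succ0$. ∎

### C. Assembling the Lists

**Three or more contacts:** Take an integer $1\le t\le k-2$ and the backbone $F$ for $\rho=1/t$. By Lemma 1, it occupies at most $t+1$ entries per node. For each of the other $k-1-t$ entries of node $i$, let $\xi=\mathbf e_i-\mathbf e_j$ with probability $P_{ij}$. Lemma 3, with $B=L_F$, gives
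$$kL_Q\succeq(k-1-t)\,\delta(1/t)\,L_P .$$

For $k=3,4$, the choice $t=1$ gives $\alpha_k>1/8$. For $k\ge5$, choose $t$ with $t(t-1)\le k-1\le t(t+1)$. Then $|t-(k-1)/t|\le1$, so the coefficient is at least
$$k-t-\frac{k-1}t\ge k-\sqrt{4k-3}>k-2\sqrt k>\frac k{19}.$$

**Two contacts:** Take $\rho=2$, so $F$ has density at most $3/2$. We pair up nodes so that each pair shares one free entry, in the spirit of the matroid reductions of [BSY21].

Give each edge of $F$ weight 2 and apply Lemma 1 with $t=3$. Each edge is either owned by one end or halved. A node that owns $w$ edges and meets $h$ halved edges has $2w+h\le3$. Orient owned edges away from their owners.

Decompose the halved edges into closed and open trails, with each node of odd $h$ an endpoint of exactly one open trail and no other endpoints. Orient each trail in either direction. A node with even $h$ then has out-degree at most 1. A node with odd $h$ has out-degree at most 2, and at most 1 if its open trail is directed towards it.

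Group the two endpoints of each open trail together, and let every other node form a group by itself. For each group, choose a member $i$ uniformly, choose $j$ with probability $P_{ij}$, and put $\xi=\mathbf e_i-\mathbf e_j$. The matrices $\mathbb E\xi\xi^T$ sum to at least $L_P/2$.

Take the outcome given by Lemma 3, and direct each open trail towards its chosen member. After adding the chosen arcs, all out-degrees are at most 2. Hence
$$\alpha_2\ge\frac{\delta(2)}4=\frac{5-\sqrt{17}}{16}>\frac1{19}.\qquad\blacksquare$$

## III. PROOF OF THEOREM 2

On the complete graph, half the variance of a random choice of edges comes from fluctuating degrees. Preserving degrees is a familiar way to reduce variance [CGP+18]. Here the saving must be realized inside every set of nodes, since each node has its own budget. We therefore preserve the counts of suitably chosen classes of edges at each node.

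### A. A Rounding Lemma

The potential below is adapted from Ezeunala and Jiang [EJ26], and the dimension count is related to [Ban27]. Those papers, and [JSS26], lose constant factors that we cannot afford. We need the leading constant of the free-probability bound [Leh99], together with side constraints, which we handle as in [BF81].

**Lemma 4:** For every $\epsilon\in(0,1)$ there are $\eta,D>0$ with the following property. Let $\mathcal E$ be a finite set, and suppose that:

- $A_e,B_e$ $(e\in\mathcal E)$ are symmetric, with $-B_e\preceq A_e\preceq B_e$ and $\operatorname{rank}B_e\le3$;
- $X\succ0$ satisfies $\operatorname{tr}(B_eX)\le\eta$ for all $e$;
- $\mathcal C$ is a family of subsets of $\mathcal E$, with each element in at most three of them.

Then for every $p\in(0,1)$ there is $z\in\{0,1\}^{\mathcal E}$ with $|\sum_{e\in C}(z_e-p)|\le D$ for all $C\in\mathcal C$, and
$$\sum_e(z_e-p)A_e\succeq-X^{-1}-(p+2\epsilon)\sum_eA_eXA_e-\epsilon\sum_e\operatorname{tr}(B_eX)B_e.\tag{1}$$

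*Proof:* Put $\omega=\epsilon^3/400$ and $D=3/\omega$. Let $\eta_1\in(0,1)$ be sufficiently small in terms of $\epsilon$. In this proof, $o(1)$ tends to zero with $\eta_1$, uniformly in the data. Define
$$\psi(x)=(1+\epsilon)x(1-x)+\epsilon,\qquad\chi(\beta)=2(\beta/\eta_1)^{1+\epsilon},$$
and choose $\eta$ so that $\chi(\beta)\le\epsilon\beta$ on $[0,\eta]$.

Fix $\lambda>0$. Add $\lambda I$ to the left side of (1), and write the resulting inequality as $M_0+\sum z_eA_e\succeq0$. It suffices to prove this for each $\lambda$, since there are finitely many $z$.

**The invariant:** We maintain $x\in[0,1]^{\mathcal E}$, a set $U$ of fractional coordinates, a matrix $Y\succ0$ and a symmetric matrix $M$. With $\beta_e=\operatorname{tr}(B_eY^{-1})$, we require
$$\Sigma:=M-Y+\sum_{e\in U}\big[x_eA_e-\psi(x_e)A_eY^{-1}A_e-\chi(\beta_e)B_e\big]\succ0 .$$
We also require $M\preceq M_0+\sum_{e\notin U}z_eA_e$ for every $z\in[0,1]^{\mathcal E}$ that agrees with the integral coordinates of $x$. Both conditions hold for $x=p\mathbf 1$, $U=\{e:A_e\ne0\}$, $Y=X^{-1}$ and $M=M_0$.

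An index can be *released* from $U$ in two cases. If $x_e$ has become integral, add $x_eA_e$ to $M$. Otherwise, if $\beta_e\ge\eta_1$, add $-B_e$ to $M$. Both operations preserve the invariant, the second because $x_eA_e-2B_e\preceq-B_e\preceq z_eA_e$. Once $x$ is integral and $U$ is empty, the invariant gives the desired inequality.

**One round:** Suppose $m_0>0$ coordinates are fractional. Require the sum of $x$ to stay fixed on each $C\in\mathcal C$ that contains more than $D$ of them. This imposes at most $\omega m_0$ equations. We will make a coordinate integral or release an index, moving only fractional coordinates. Repeating this proves the lemma, since a set whose equation has been dropped can change its sum by at most $D$.

If more than $\omega m_0$ fractional coordinates lie outside $U$, move those alone until one becomes integral. Otherwise $m=|U|\ge m_0/2$, and there are at most $2\omega m$ equations. Subject to them, minimize
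$$\Psi=\operatorname{tr}Y^{-1}-\log\det\Sigma$$
over $(x_e)_{e\in U}\in[0,1]^U$ and $Y\succ0$ with $\Sigma\succ0$. Both $Y$ and $\Sigma$ are bounded above, so sublevel sets are compact and a minimizer exists. We claim that some index can be released there. Suppose instead that $0<x_e<1$ and $\beta_e<\eta_1$ throughout $U$.

**The second variation:** After a congruence, the minimizer has $Y=I$, and the first term of $\Psi$ is $\operatorname{tr}(\Gamma Y^{-1})$ with $\Gamma\succ0$. The operator norms of $A_e$ and $B_e$ are now at most $\beta_e$. All sums below run over $U$, and $\psi_e,\psi_e',\chi_e',\chi_e''$ denote values at the minimizer.

Put $Z=\Sigma^{-1}$. For symmetric $T$ and $h\in\mathbb R^U$, define
$$\|T\|^2=\operatorname{tr}(ZT^2),\qquad|h|^2=\sum h_e^2\|A_e\|^2,$$
$$\mathcal R_e(T)=\psi_eA_eTA_e+\chi_e'\operatorname{tr}(B_eT)B_e .$$
Stationarity in $Y$ says that $Z=\Gamma+\sum\mathcal R_e(Z)$. Therefore
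$$\sum\big[\psi_e\operatorname{tr}(ZA_eT^2A_e)+\chi_e'\operatorname{tr}(ZB_e)\operatorname{tr}(B_eT^2)\big]\le\|T\|^2.\tag{2}$$

Along $(x+sh,\,I+sT)$, the first derivative of $\Sigma$ vanishes if
$$T=\sum\big[h_e(A_e-\psi_e'A_e^2)+\mathcal R_e(T)\big].\tag{3}$$
In that case, by stationarity, the coefficient of $s^2$ in $\Psi$ is
$$\|T\|^2-c(h,T)-(1+\epsilon)|h|^2+\tfrac12\sum\chi_e''(\operatorname{tr}B_eT)^2\operatorname{tr}(ZB_e),$$
where $c(h,T)=\sum\psi_e'h_e\operatorname{tr}(ZA_eTA_e)$. We have $(\operatorname{tr}B_eT)^2\le\beta_e\operatorname{tr}(B_eT^2)$ and $\beta_e\chi_e''=\epsilon\chi_e'$. By (2), the coefficient is at most
$$\Theta(h,T):=(1+\epsilon/2)\|T\|^2-c(h,T)-(1+\epsilon)|h|^2 .$$
Since $|\psi_e'|\le2$ and $\psi_e\ge\epsilon$, Cauchy–Schwarz and (2) also give
$$|c(h,T)|\le2\epsilon^{-1/2}|h|\,\|T\|.\tag{4}$$

**Solving (3):** Let $\mathcal W_e$ be the space of symmetric matrices with range inside that of $B_e$, with norm $\|\cdot\|$. It contains $A_e$ and has dimension at most 6. Let $\mathcal W$ be the orthogonal direct sum of these spaces, and let $\sigma$ add the components of an element of $\mathcal W$.

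The squared Hilbert–Schmidt norm of $\sigma$ is $\dim\mathcal W\le6m$. Hence $\sigma$ has norm at most $\Lambda=\sqrt{6/\omega}$ on a subspace $\mathcal W_0$ of codimension at most $\omega m$. Let $\Pi$ be the orthogonal projection onto $\mathcal W_0$.

Next,
$$\|\mathcal R_e(T)\|^2\le2\psi_e^2\beta_e^2\operatorname{tr}(ZA_eT^2A_e)+2\chi_e'^{\,2}\beta_e^2\operatorname{tr}(ZB_e)\operatorname{tr}(B_eT^2).$$
Both $\psi_e\beta_e^2$ and $\chi_e'\beta_e^2$ are at most $4\eta_1$. By (2), the map $\mathcal R=(\mathcal R_e)_e$ into $\mathcal W$ has norm at most $\sqrt{8\eta_1}$. We may thus define
$$w(h)=(I-\mathcal R\sigma\Pi)^{-1}\big(h_e(A_e-\psi_e'A_e^2)\big)_e ,$$
and $\|w(h)-(h_eA_e)_e\|\le o(1)|h|$.

Let $\mathcal V$ consist of the $h$ that preserve the equations of this round and have both $w(h)$ and $(h_eA_e)_e$ in $\mathcal W_0$. Its codimension is at most $4\omega m$. For $h\in\mathcal V$, the matrix $T=\sigma w(h)$ solves (3). Writing $A(h)=\sum h_eA_e$, we have $\|A(h)\|\le\Lambda|h|$ and $\|T-A(h)\|\le o(1)|h|$. By (4),
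$$\Theta(h,T)\le\Theta(h,A(h))+o(1)|h|^2 .$$

**Taking traces:** Use the norm $|\cdot|$ on $\mathbb R^U$. The nonnegative form $\|A(h)\|^2$ has trace $m$. By (4), the bilinear form $c(h,A(h'))$ has Hilbert–Schmidt norm at most $2\sqrt{m/\epsilon}$, so its trace on $\mathcal V^\perp$ is at most $4m\sqrt{\omega/\epsilon}$ in absolute value. Its diagonal entries in the normalized coordinate basis are at most $2\eta_1$ in absolute value.

Summing $\Theta(h,\sigma w(h))$ over an orthonormal basis of $\mathcal V$ therefore gives at most
$$m\Big[1+\frac\epsilon2+4\sqrt{\omega/\epsilon}-(1+\epsilon)(1-4\omega)+o(1)\Big]<0 .$$
Some feasible direction has negative second variation, contradicting minimality. ∎

### B. Classes of Arcs

Fix a large integer $q$, and let the integer $\ell$ be sufficiently large in terms of $q$. Constants in $O_q(\cdot)$ depend only on $q$, and those in $O(\cdot)$ are absolute. Put
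$$K=q\ell,\qquad t=\lceil\sqrt\ell/q\rceil,\qquad\kappa=q^{-8},\qquad s=\lceil\kappa K\rceil .$$

Apply Theorem 1 to $P$ with lists of length $K$, and regard list entries as arcs. Whenever a list contains $q$ identical arcs, remove them and put one copy in a multigraph $H_0$. Call the remaining multiset $\mathcal E$. Any two nodes are joined by fewer than $2q$ of its arcs, and
$$L_{H_0}+q^{-1}L_{\mathcal E}\succeq\big(\ell-2\sqrt{\ell/q}\big)L_P.\tag{5}$$

Let $F$ be the backbone for $\rho=1/t$. Define
$$N=L_F+(t/K)L_{\mathcal E},\qquad\langle u,w\rangle=t\,u^TN^{-1}w,$$
and from now on let $|u|^2=\langle u,u\rangle$. Then
$$|v_e|\le1,\qquad\sum_{e\in\mathcal E}\langle v_e,u\rangle^2\le K|u|^2.\tag{6}$$

For an arc $e$ between $i$ and $j$, in either direction, write $v_{e,i}=\mathbf e_i-\mathbf e_j$. For a set $C$ of arcs at $i$, let $m_C$ be the mean of their vectors $v_{e,i}$.

We form *classes* at each node separately. While at least $s$ of its arcs are unassigned, choose a nonempty set $C$ of at most $s$ unassigned arcs that maximizes
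$$|m_C|^2+\kappa\log|C|,$$
and make it a class. This is an energy-increment construction, as in weak regularity [FK99]. Let $m_{e,i}$ be the mean of the class of $e$ at $i$, or zero if $e$ stays unassigned there.

**Lemma 5:** Every class $C$ at $i$ satisfies:

(i) $|C|\ge s_0:=s\exp(-1/\kappa)$.

(ii) $\langle v_{e,i},m_C\rangle\ge|m_C|^2-\kappa/2$ for all $e\in C$.

(iii) $\sum_{e\in C}\langle v_{e,i}-m_C,u\rangle^2\le4\sqrt\kappa\,|C|$ whenever $|u|\le1$.

Moreover:

(iv) Fix a node $j$. For each arc $e$ at $j$, let $u_e$ be zero or the mean of a set of at least $s_0$ arcs at the other end of $e$. Then $\sum_{e\ni j}\langle u_e,w\rangle^2=O_q(1)$ whenever $|w|\le1$.

*Proof:* For (i), compare $C$ with any $s$ unassigned arcs. For (ii), deleting $e$ changes the mean by $(m_C-v_{e,i})/(|C|-1)$ and lowers $\log|C|$ by at most $1/(|C|-1)$. Maximality gives the bound.

For (iii), suppose the inner products are not all zero. Let $C'$ consist of the arcs where they are positive, and put $C''=C\setminus C'$ and $a=|C'|/|C|$. Applying maximality to both parts gives
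$$a|m_{C'}-m_C|^2\le a|m_{C'}|^2+(1-a)|m_{C''}|^2-|m_C|^2\le\kappa\log2 .$$
The inner products sum to zero, so their absolute values sum to $2a|C|\langle m_{C'}-m_C,u\rangle\le2\sqrt\kappa\,|C|$. Each is at most 2 in absolute value, which proves (iii).

For (iv), Jensen's inequality and (6) bound the sum by
$$\frac{2q}{s_0}\sum_i\sum_{f\ni i}\langle v_f,w\rangle^2\le\frac{4qK}{s_0}.\qquad\blacksquare$$

### C. Rounding the Arcs

For an arc $e$ between $i$ and $j$, let
$$A_e=v_ev_e^T-m_{e,i}m_{e,i}^T-m_{e,j}m_{e,j}^T,$$
and let $B_e$ be the same expression with plus signs. We will repeatedly use
$$|C|\,m_Cm_C^T\preceq L_C,\qquad\sum_CL_C\preceq2L_{\mathcal E}.\tag{7}$$

Put $p=1/q$, $\epsilon=q^{-3}$ and $p'=p+2\epsilon$. Let $X\succ0$ maximize
$$\log\det X-\operatorname{tr}(NX)-\frac{p'}2\sum_C|C|\,(m_C^TXm_C)^2 .$$
With $g_C=m_C^TXm_C$, stationarity gives
$$X^{-1}=N+J,\qquad J=p'\sum_C|C|\,g_C\,m_Cm_C^T.\tag{8}$$
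Thus $X\preceq N^{-1}$. Also $u^TXw=\langle u,NXw\rangle/t$, where $NX$ is a contraction for $|\cdot|$. In particular, $\operatorname{tr}(B_eX)\le3/t$.

**Computing the variance:** Expanding $\sum A_eXA_e$ gives three kinds of terms. The first is $\sum r_ev_ev_e^T$, where $r_e=v_e^TXv_e$.

Second, each class $C$ at a node $i$ contributes
$$-|C|\,g_C\,m_Cm_C^T-\sum_{e\in C}\theta_e\big(v_{e,i}m_C^T+m_Cv_{e,i}^T\big),\qquad\theta_e=(v_{e,i}-m_C)^TXm_C .$$
Lemma 5(iii) gives $\sum_{e\in C}\theta_e^2\le4q^{-4}|C|/t^2$. By Cauchy–Schwarz and (7), the part involving $\theta_e$ is at most $4q^{-2}L_C/t$.

Third, the products of the two means belonging to $e$ are at most
$$|m_{e,i}^TXm_{e,j}|\,\big(m_{e,i}m_{e,i}^T+m_{e,j}m_{e,j}^T\big).$$
By Lemma 5(iv), the total coefficient of $m_Cm_C^T$ in these terms is $O_q(\sqrt{|C|})/t$. For large $\ell$, its contribution is at most $q^{-2}L_C/t$.

Since $p'\le2/q$, we conclude that
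$$p'\sum A_eXA_e\preceq p'\sum r_ev_ev_e^T-J+20q^{-3}L_{\mathcal E}/t.\tag{9}$$

**Applying Lemma 4:** Let $\mathcal C$ consist of the classes and the sets of arcs leaving each node. For large $\ell$ the lemma applies. Let $H_1$ consist of the arcs with $z_e=1$. Then $H_0\cup H_1$ has out-degrees at most $\ell+D$, where $D=O_q(1)$. Moreover,
$$L_{H_1}-pL_{\mathcal E}\succeq\sum(z_e-p)A_e-D\sum_Cm_Cm_C^T .$$

By (7), $D\sum_C m_Cm_C^T\preceq2DL_{\mathcal E}/s_0\preceq q^{-3}L_{\mathcal E}/t$. Likewise $\epsilon\sum\operatorname{tr}(B_eX)B_e\preceq9q^{-3}L_{\mathcal E}/t$. When (8) and (9) are inserted in (1), the two occurrences of $J$ cancel. Hence
$$L_{H_1}+L_y\succeq pL_{\mathcal E},\qquad L_y:=p'\sum r_ev_ev_e^T+N+30q^{-3}L_{\mathcal E}/t.\tag{10}$$

The error is thus covered by a weighted graph $y$. Its last two parts together have density at most $2t+1+30q^{-3}K/t=O(\sqrt\ell/q)$. It remains to bound the first part.

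### D. The Density of the Error

**Lemma 6:** The weights $p'r_e$ have density at most $(\sqrt2+O(1/q))\sqrt\ell$.

*Proof:* Fix $S\subseteq V$. A node with fewer than $s$ arcs inside $S$ accounts for weight at most $p's/t\le\sqrt\ell$. Deleting such nodes one at a time, we may assume that every $i\in S$ has $d_i\ge s$ arcs inside $S$.

Only arcs inside $S$ are summed over below. There are at most $K|S|$ of them. Let $L$ be their Laplacian, and put
$$\mu_i=L\mathbf e_i/d_i,\qquad\zeta_{e,i}=v_{e,i}-\mu_i+\mu_j$$
for $e$ between $i$ and $j$. Thus $\mu_i$ is the mean of the vectors $v_{e,i}$ inside $S$.

**The remainders are small:** If $n_{ij}<2q$ arcs join $i$ and $j$, direct expansion gives
$$\zeta_{e,i}^TL^+\zeta_{e,i}=v_e^TL^+v_e-\frac1{d_i}-\frac1{d_j}+\frac{2n_{ij}}{d_id_j}.$$
Over all arcs, the first term sums to $\operatorname{rank}L\le|S|$, and the next two sum to $-|S|$. Each $\zeta_{e,i}$ lies in the range of $L$, and $N\succeq(t/K)L$. Therefore
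$$\sum_e|\zeta_{e,i}|^2\le K\cdot K|S|\cdot\frac{4q}{s^2}=O_q(|S|).\tag{11}$$

**The class means are close to $\mu_i$:** Call an end $(e,i)$ *typical* if
$$|\langle v_{e,i}-\mu_i,m_{e,i}\rangle|\le\kappa\quad\text{and}\quad|\langle v_{e,i}-\mu_i,\mu_i\rangle|\le\kappa .$$
We have $v_{e,i}-\mu_i=\zeta_{e,i}-\mu_j$. Use (11), and apply Lemma 5(iv) at each $j\in S$ with $w=\mu_j$. The squares of these inner products sum to $O_q(|S|)$, so only $O_q(|S|)$ ends are atypical.

All but at most $s$ typical ends at $i$ were assigned to a class while at least $s$ typical ends at $i$ were still unassigned. The mean $m'$ of any $s$ typical ends satisfies
$$|m'|^2\ge2\langle m',\mu_i\rangle-|\mu_i|^2\ge|\mu_i|^2-2\kappa .$$
For an end assigned at such a time, maximality gives $|m_{e,i}|^2\ge|\mu_i|^2-2\kappa$. Typicality and Lemma 5(ii) give $\langle\mu_i,m_{e,i}\rangle\ge|m_{e,i}|^2-3\kappa/2$. Together these imply $|m_{e,i}-\mu_i|^2\le5\kappa$.

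Every other end has $|m_{e,i}-\mu_i|^2\le4$. Thus, for large $\ell$,
$$\sum_{(e,i)}|m_{e,i}-\mu_i|^2\le15\kappa K|S|.\tag{12}$$

**Using stationarity:** Choose $w_i$ with $w_i^TX^{-1}w_i=1$ and $(w_i^T\mu_i)^2=\mu_i^TX\mu_i$. For every $u$ we have $(w_i^Tu)^2\le u^TXu\le|u|^2/t$. In particular $(w_i^Tm_C)^2\le g_C$, so (8) gives
$$1\ge w_i^TJw_i\ge p'\sum_{e\ni i}(w_i^Tm_{e,i})^4 .$$
By Cauchy–Schwarz, $p'\sum_{e\ni i}(w_i^Tm_{e,i})^2\le\sqrt{p'd_i}$. Also $\sum_i\sqrt{d_i}\le\sqrt{2K}\,|S|$. The triangle inequality and (12) now yield
$$\Big(p'\sum_id_i\,\mu_i^TX\mu_i\Big)^{1/2}\le\big(\sqrt{2p'K}\,|S|\big)^{1/2}+\big(15\kappa p'K|S|/t\big)^{1/2}.$$
Since $p'K=(1+2q^{-2})\ell$, the square of the right side is at most $(\sqrt2+O(1/q))\sqrt\ell\,|S|$.

Finally,
$$\sum_er_e=\sum_id_i\,\mu_i^TX\mu_i+\sum_ev_{e,i}^TX\zeta_{e,i}.$$
By (11), the last sum is at most $t^{-1}\sqrt{K|S|\cdot O_q(|S|)}=O_q(|S|)$. ∎

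**Completing the proof:** By Lemmas 1 and 6, $L_y=\lambda L_{P'}$ for a gossip matrix $P'$, with $\lambda=(\sqrt2+O(1/q))\sqrt\ell$. Theorem 1 supplies a multigraph $H_2$ with $L_{H_2}\succeq L_y$ and out-degrees at most $\lambda+O(\sqrt\lambda)$.

For large $\ell$, the union $H=H_0\cup H_1\cup H_2$ has out-degrees at most $\ell+(\sqrt2+c/q)\sqrt\ell$, where $c$ is absolute. By (5) and (10),
$$L_H\succeq\big(\ell-2\sqrt{\ell/q}\big)L_P.$$
Given a large $k$, take $\ell=\lfloor k-(\sqrt2+c/q)\sqrt k\rfloor$. No threshold depended on $G$ or $P$, so
$$\limsup_{k\to\infty}\sqrt k\,(1-\alpha_k)\le\sqrt2+\frac cq+\frac2{\sqrt q}.$$
Letting $q\to\infty$ proves Theorem 2. ∎

## IV. PROOF OF THEOREM 3

Write $\gamma=\gamma(Q)$. We may assume that the graph of used edges is connected, since otherwise $\gamma=0$.

### A. One Contact

There are at most $n$ arcs, each of weight at most 1, and $n-1$ of them form a spanning tree. The largest branch $S$ at a centroid of this tree has $(n-1)/3\le|S|\le n/2$. At most two arcs cross between $S$ and its complement. Testing with the indicator of $S$ gives
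$$\gamma\le\frac{2n}{|S|(n-|S|)}\le\frac{12}{n-1}.$$

### B. Several Contacts

This is a bound of Alon–Boppana type. Let $d_i$ be the degree of $i$ in the graph of used edges, and let $D_i=(L_Q)_{ii}$. Then
$$\sum d_i\le2kn,\qquad\sum D_i\le2n,\qquad D_i\ge\gamma(1-1/n).$$

Fix $\eta\in(0,1)$ and a large $\Delta$, and call $i$ a *hub* if $d_i>\Delta$. There are at most $2kn/\Delta$ hubs.

From a non-hub $i$, run the following walk on the used edges. At each step it stops with probability $\eta$. Otherwise it picks a uniform neighbor and moves there, except that it stops in place if that neighbor is a hub. Let $u_i$ be the entrywise square root of the law of its final position, and put $\tau_i=\sqrt{(1-\eta)/d_i}$. For hubs, put $u_i=0$ and $\tau_i=0$. Finally, let $\sigma_i=\tau_i/(1+\tau_i^2)\le1/2$.

For adjacent non-hubs, $u_i\ge\tau_iu_j$ and $u_j\ge\tau_ju_i$ entrywise. Hence $(u_i-\tau_iu_j)^T(u_j-\tau_ju_i)\ge0$. Both are unit vectors, so
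$$u_i^Tu_j\ge\frac{\tau_i+\tau_j}{1+\tau_i\tau_j}\ge\frac{\tau_i+\tau_j}{1+(\tau_i+\tau_j)^2/4}\ge\sigma_i+\sigma_j ,$$
where the last step uses concavity of $\tau/(1+\tau^2)$ on $[0,1]$.

Consequently $\|u_i-u_j\|_2^2\le(1-2\sigma_i)+(1-2\sigma_j)$. This also holds when an end is a hub, since the left side is then at most 1. With $\bar u=\frac1n\sum u_i$, the variational characterization of $\gamma$ gives
$$\gamma n\Big(1-\frac{2k}\Delta-\|\bar u\|_2^2\Big)\le\sum_iD_i(1-2\sigma_i)\le2n-2\gamma\Big(1-\frac1n\Big)\sum_i\sigma_i.\tag{13}$$

If $i$ and $j$ are more than $2R$ apart in the graph induced on non-hubs, then $u_i^Tu_j\le2(1-\eta)^{R/2}$. At most $(\Delta+1)^{2R}$ nodes are within that distance of $i$. As $R$ is arbitrary, $\|\bar u\|_2\to0$ when $n\to\infty$, uniformly in $Q$.

For non-hubs, $\sigma_i\ge\sqrt{(1-\eta)/(d_i+3)}$. By convexity,
$$\frac1n\sum_i\sigma_i\ge\sqrt{1-\eta}\,\big((2k+3)^{-1/2}-\Delta^{-1/2}\big).$$
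Insert this in (13). Letting $n\to\infty$, then $\Delta\to\infty$ and $\eta\to0$, proves (b). ∎

## V. APPLICATIONS

### A. A Combinatorial Meaning for the SDP

**Corollary 2:** Let $a(G)$ be the largest algebraic connectivity of a simple, unweighted spanning subgraph of $G$ with density at most 2. Then
$$\gamma^*(G)/38\le a(G)\le2\gamma^*(G).$$

*Proof:* The support $H$ of a 2-list matrix $Q$ has density at most 2 and satisfies $L_Q\preceq2L_H$. Theorem 1 gives the first inequality. Conversely, Lemma 1 turns any $H$ of density at most 2 into a 2-list matrix with $2L_Q\succeq L_H$. ∎

### B. Wireless Networks and the Internet

The optimal averaging time is estimated in [BGPS05, Theorems 6 and 8] for geometric random graphs and for the preferential connectivity model. Theorem 1 applies to every connected realization of either model. A 2-list algorithm therefore attains the same order of averaging time.

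*Implication.* Once the lists are installed, a node needs two addresses and one fair coin toss per tick to average within a constant factor of the optimal gossip time.

## VI. CONCLUSION

Two contacts per node are necessary in general, and sufficient on every connected network, to retain a constant fraction of the optimal gossip rate. With $k$ contacts, the worst-case relative loss is asymptotic to $\sqrt{2/k}$. This is also the loss from replacing the complete graph by a $2k$-regular Ramanujan graph.

Our proofs use global knowledge of the network and come with no running-time bound. Finding the lists efficiently and distributedly remains open, as does the exact value of $\alpha_2$.

## REFERENCES

[Ban27] N. Bansal. A simple walk for algorithmic Kadison–Singer. arXiv:2612.50729.

[BF81] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3, 1981.

[BGPS05] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah. Gossip algorithms: design, analysis and applications. In *Proc. IEEE INFOCOM*, 2005.

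[BMV23] A. Bhaskara, S. Mahabadi, and A. Vakilian. Tight bounds for volumetric spanners and applications. In *Proc. NeurIPS*, 2023.

[BSS12] J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41, 2012.

[BSY21] K. Bérczi, T. Schwarcz, and Y. Yamaguchi. List coloring of two matroids through reduction to partition matroids. *SIAM Journal on Discrete Mathematics*, 35, 2021.

[CCPP18] T. Chu, M. Cohen, J. Pachocki, and R. Peng. Constant arboricity spectral sparsifiers. arXiv:1808.05662.

[CGP+18] T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani, and J. Wang. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. arXiv:1805.12051.

[EJ26] E. Ezeunala and H. Jiang. Kadison–Singer in deterministic polynomial time. arXiv:2609.17266.

[FK99] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

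[Hak65] S. L. Hakimi. On the degrees of the vertices of a directed graph. *Journal of the Franklin Institute*, 279, 1965.

[HKT+19] J. Holm, V. King, M. Thorup, O. Zamir, and U. Zwick. Random $k$-out subgraph leaves only $O(n/k)$ inter-component edges. arXiv:1909.11147.

[JSS26] A. Jadbabaie, A. Saberi, and S. Sra. Kadison–Singer partitions and Bilu–Linial graph signings in polynomial time. arXiv:2609.23855.

[Leh99] F. Lehner. Computing norms of free operators with matrix coefficients. *American Journal of Mathematics*, 121, 1999.

[LWZ24] L. C. Lau, R. Wang, and H. Zhou. Experimental design using interlacing polynomials. arXiv:2410.11390.

[MSS15] A. Marcus, D. Spielman, and N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182, 2015.

[MSS22] A. Marcus, D. Spielman, and N. Srivastava. Interlacing families III: sharper restricted invertibility estimates. *Israel Journal of Mathematics*, 247, 2022.

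[ST18] N. Srivastava and L. Trevisan. An Alon–Boppana type bound for weighted graphs and lowerbounds for spectral sparsification. arXiv:1707.06364.
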